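\documentclass{article}

\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{url}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\lb}{\lambda}
\newcommand{\Bt}{\mathcal{B}}
\newcommand{\off}{\mathsf{off}}

\title{Higher-Order Matching Modulo $\beta\eta$:\\
Deciding Termination of Fair Search\\ and Solving All Finitary Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The search for solutions of higher-order matching problems is analyzed in the simply-typed lambda-calculus modulo $\beta\eta$, at every order and over any number of atoms. It is shown to be decidable whether Huet's procedure terminates on a given matching problem, both when equations are selected fairly and when they are selected from left to right. The proof yields a loop check with which the procedure always halts, and returns a minimal complete set of solutions whenever a finite complete set exists. If a problem has finitely many ground solutions, their height is bounded by a polynomial in the height of the right-hand sides, so they can be listed and counted. The polynomial depends only on the types of the unknowns and constants, and its degree is optimal at every order. These results neither use nor provide a decision procedure for solvability. Telling finite solution sets from infinite ones is shown to be Turing equivalent to that problem.
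\end{abstract}


\section{Introduction}\label{sec:intro}

A higher-order matching problem asks for simply-typed $\lb$-terms that, put in place of the unknowns, make the left-hand sides of some equations $\beta\eta$-equal to given right-hand sides. It is an inhabitation problem with side conditions, and the usual questions about inhabitants apply: is there one, are there finitely many, and which are they? For plain inhabitation the answers go back to Ben-Yelles~\cite{BenYelles,Hindley}. Esp\'{\i}rito Santo, Matthes and Pinto~\cite{EMP} derive them from a finite description of the whole search for inhabitants, including the runs that continue forever without failing. We take the same view of matching, where the search is Huet's procedure~\cite{Huet75,Huet76}.

On second-order problems that procedure stops with a finite complete set of solutions~\cite{HuetLang}. At higher orders it may run forever, even when there is exactly one solution (Example~\ref{ex:unique}). Dowek~\cite{Dowek} proved solvability decidable at order three. He observed that pruning the unsolvable branches then makes the search stop on every \emph{finitary} problem, that is, every problem with a finite complete set of solutions. Decision procedures have since been given at order four~\cite{Padovani,ComonJurski} and, by Stirling, at all orders over one atom~\cite{Stirling09}; the case of many atoms is Problem~21 of the TLCA list~\cite{TLCA}. Pruning needs such a procedure, and it does not tell in advance whether the search will stop, or how large its results can be.

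We obtain the following for matching modulo $\beta\eta$, with no restriction on the order or on the number of atoms, and without deciding solvability.
\begin{enumerate}
\item[(i)] It is decidable whether Huet's procedure terminates on a given problem under fair selection of equations. The same holds for leftmost selection, and for termination under all selections (Theorem~\ref{thm:termination}).
\item[(ii)] With a simple loop check, the procedure halts on every problem. On every finitary problem it returns a minimal complete set of solutions (Theorem~\ref{thm:finitary}). In particular, it finds a most general solution whenever there is one.
\item[(iii)] If a problem has finitely many ground solutions, their height is bounded by an explicit polynomial in the height of the right-hand sides, whatever the left-hand sides are (Theorem~\ref{thm:counting}). The degree of the polynomial is optimal at every order (Proposition~\ref{prop:optimal}).
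\item[(iv)] Deciding finiteness and counting solutions are Turing equivalent to deciding solvability, over any given set of atoms (Corollary~\ref{cor:equivalence}). So the finiteness hypotheses in (ii) and (iii) cannot be tested without deciding matching.
\end{enumerate}

One observation lies behind all four results. Suppose the right-hand sides have height at most $h$, and a variable $x$ occurs $h$ times on a branch of a candidate solution. During evaluation, $x$ receives many values. Such a value either produces a symbol of the result before it uses an argument, or passes control to an argument at once. In the first case the rest of the branch lies too deep to matter. In the second case a further call of $x$ can be inserted there without effect. The insertion is therefore harmless for \emph{every} value of $x$, and it can be repeated forever. Dowek~\cite{Dowek} used this case distinction at order three to delete occurrences of $x$. Deletion does not carry over to higher orders, but insertion does.

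Section~\ref{sec:search} proves (i) and (ii), and Section~\ref{sec:counting} proves (iii) and (iv).


\section{Background}\label{sec:background}

We fix notation for terms, define matching problems, and present Huet's procedure as a search through partial terms. The facts in this section are standard.

\subsection{Simply-typed $\lb$-calculus}

Types are built with $\to$ from \emph{atoms} $p,q,r,\dots$. Every type has the form $A_1\to\cdots\to A_k\to p$, where $k\geq0$ is its \emph{arity} and $p$ its \emph{target}. Its \emph{order} is $1$ if $k=0$, and otherwise one more than the largest order of an $A_i$.

Variables are typed, with infinitely many of each type. We identify a term with its $\eta$-long $\beta$-normal form, so that $=$ means $\beta\eta$-equality. A term thus has the form
$$\lb\vec z.\,y\,t_1\cdots t_k\enspace,$$
where the \emph{body} $y\,t_1\cdots t_k$ has atomic type. We regard it as a tree whose root has \emph{head} $y$ and whose immediate subtrees are the $t_i$. Distinct binders bind distinct variables, none of which occurs free.

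Nodes are addressed by \emph{positions} $\pi$, which are sequences of integers; the root has the empty position. A node is \emph{above} $\pi$ if its position is a proper prefix of $\pi$. The variables \emph{in scope} at $\pi$ are those bound at or above $\pi$. The \emph{height} of a term is the number of nodes on a longest branch. We write $t[e]_\pi$ for the result of replacing the body at $\pi$ by a term $e$ of the same atomic type, which may use the variables in scope. Substitution, written $t\rho$, is simultaneous and avoids capture.

For terms of the same type, $t=_nt'$ means that they have the same heads at all positions of length less than $n$. Formally, $=_0$ always holds, and
$$\lb\vec z.\,y\,\vec t\;=_{n+1}\;\lb\vec z.\,y'\,\vec t\,'\quad\mbox{iff}\quad y=y'\mbox{ and }t_i=_nt_i'\mbox{ for all $i$}\enspace.$$
Each $=_n$ is an equivalence relation and contains $=_{n+1}$. If $u$ has height at most $n$, then $t=_nu$ implies $t=u$.

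\subsection{Matching problems}

We distinguish two kinds of free variables: a finite set $\Sigma$ of \emph{constants}, and an infinite supply of \emph{metavariables} of each type. A term is \emph{ground} if all its free variables are constants.

\begin{definition}[Matching problem]
A matching problem $P$ consists of $\Sigma$, finitely many metavariables $X_i$ called \emph{unknowns}, and finitely many equations $s_j\doteq u_j$ between terms of equal type. Each $u_j$ is ground, and the free variables of $s_j$ are constants or unknowns. The \emph{height} of $P$, always written $h$, is the least positive integer that bounds the heights of the $u_j$.
\end{definition}

A \emph{candidate} $\theta$ assigns to each unknown a term of its type whose free variables are constants or metavariables. It is a \emph{solution} if $s_j\theta=u_j$ for all $j$. With one unknown and no equations, the ground solutions are just the inhabitants of a type in the context $\Sigma$. When we speak of a position in a candidate, the component it belongs to is understood.

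We write $\theta\leq\theta'$, and call $\theta'$ an \emph{instance} of $\theta$, if $\theta'=\theta\rho$ for a substitution $\rho$ on metavariables. A set of solutions is \emph{complete} if every solution is an instance of one of its members. The problem is \emph{finitary} if it has a finite complete set. This includes the unsolvable problems.

A candidate $\theta$ \emph{fails} if, for some $j$ and $\pi$, the terms $s_j\theta$ and $u_j$ have the same heads above $\pi$, while the head of $s_j\theta$ at $\pi$ is neither a metavariable nor the head of $u_j$ at $\pi$. The \emph{front} of $\theta$ is the set of pairs $(j,\pi)$ such that $s_j\theta$ has a metavariable as head at $\pi$ and at no node above $\pi$. The metavariables found there are \emph{needed}.

A candidate is a solution iff it does not fail and its front is empty. If $\theta$ does not fail and $(j,\pi)$ is in its front, then $\pi$ is a position of $u_j$, so its length is less than $h$.

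\begin{lemma}[Persistence]\label{lem:persistence}
Let $\rho$ be a substitution on metavariables, and suppose that no head of $s_j\theta$ above the position $\pi$ is a metavariable. Then $s_j\theta\rho$ has the same heads as $s_j\theta$ above $\pi$. It also has the same head at $\pi$, unless that head is a metavariable changed by $\rho$.

Hence instances of solutions are solutions, instances of failing candidates fail, and a needed metavariable that $\rho$ leaves fixed remains needed.
\end{lemma}
\begin{proof}
Induction on $\pi$, since $(\lb\vec z.\,y\,\vec t\,)\rho=\lb\vec z.\,y\,(\vec t\rho)$ when $\rho$ leaves $y$ fixed.
\end{proof}

\subsection{Search for solutions}

A \emph{hole} is a body $H\vec y$, where $H$ is a metavariable and $\vec y$ lists all variables in scope. We let $H$ be determined by the place and the type at which it occurs, with different places getting different metavariables, and we also call $H$ itself the hole. A \emph{state} is a candidate in which metavariables occur only as holes. In a state we treat holes as leaves and call the other nodes \emph{proper}. Since a hole can be instantiated to any body, for a state $\tau$ and a candidate $\theta$ we have
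\begin{equation}\label{eq:prefix}
\tau\leq\theta\quad\mbox{iff}\quad\mbox{$\theta$ has the same head as $\tau$ at every proper node of $\tau$.}
\end{equation}
The \emph{initial state} has no proper nodes.

A variable $x$ is \emph{available} at a hole $H\vec y$ of type $p$ if it has target $p$ and is a constant or one of the $\vec y$. The \emph{refinement} $\tau\langle H,x\rangle$ replaces that hole by
$$x\,(\lb\vec z_1.\,H_1\,\vec y\,\vec z_1)\cdots(\lb\vec z_k.\,H_k\,\vec y\,\vec z_k)\enspace.$$
A state is \emph{open} if it neither fails nor is a solution. An open state has a needed hole.

\begin{definition}[Search trees]\label{def:tree}
A \emph{search tree} for $P$ is a tree of states with the initial state at the root. States that are not open are leaves. In each open state one needed hole is \emph{selected}, and the children are its refinements by all available variables.

A \emph{run} is a path from the root in some search tree. An infinite run is \emph{fair} if every hole that is needed at some stage is eventually refined. A search tree is fair if all its infinite branches are. The \emph{leftmost} search tree always selects the hole at the lexicographically least element of the front.
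\end{definition}

This is Huet's procedure with the $\eta$-rule~\cite{Huet75}. The elements of the front are the flexible-rigid pairs left after simplification. Refinements by bound variables are the projections, and refinements by constants are the imitations. We allow imitation of the wrong constant, which only adds failing leaves. The procedure \emph{terminates} when its search tree is finite.

Selecting always a needed hole whose position is shortest gives a fair tree. Indeed, a needed hole stays needed until it is refined, and a run can make only finitely many refinements at positions of bounded length.

\begin{lemma}[Completeness of search]\label{lem:complete}
Let $\tau$ be a state in a search tree and let $\theta\geq\tau$ be a solution. Then the subtree at $\tau$ has a leaf $\sigma$ that is a solution with $\sigma\leq\theta$. Distinct leaves have no common instance.
\end{lemma}
\begin{proof}
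By Lemma~\ref{lem:persistence}, $\tau$ does not fail. Suppose it is open, with selected hole $H$, and let $x$ be the head of $\theta$ at the position of $H$. If $x$ were a metavariable, it would appear in some $s_j\theta$, because $H$ is needed. So $x$ is available at $H$, and $\tau\langle H,x\rangle\leq\theta$. Each such step accounts for one more node of $\theta$, so we reach a solution. Two distinct leaves have different heads at the node created where their branches part.
\end{proof}

\begin{example}\label{ex:numerals}
Let $\Sigma=\emptyset$ and $Y:(p\to p)\to p\to p$. The solutions of $Y(\lb z.z)\doteq\lb z.z$ are exactly the Church numerals, so this problem is not finitary.
\end{example}

\begin{example}\label{ex:unique}
Let $\Sigma=\emptyset$, $C=(p\to p)\to p\to p$ and $X:(C\to p)\to p\to p$, and consider
$$\lb f a b.\;X\,\big(\lb F.\,f(F\,(\lb z.z)\,b)\big)\,(f a)\;\doteq\;\lb f a b.\;f a\enspace.$$
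Apart from the initial state, the states of the search that do not fail are the solution $\lb xw.\,w$ and the open states $\lb xw.\,x(\lb gz.\,g^n(H\,x\,w\,g\,z))$ for $n\geq0$. There is exactly one solution, but the search tree is infinite.
\end{example}


\section{The search problems}\label{sec:search}

We treat two questions, termination and the computation of complete sets, in the same way. We first show that a term with many repetitions of a variable can be enlarged without visible effect. This suggests where to cut the search. Both questions are then settled by studying the leaves of the finite tree that remains.

\subsection{A stretching lemma}

The relation $=_n$ is not preserved by application, since an argument can bring a deep part of a term to the surface. We therefore use a finer relation.

\begin{definition}
For terms $t,t'$ of type $A_1\to\cdots\to A_k\to p$, let $t\approx_nt'$ hold if $t\,\vec g=_nt'\,\vec g$ for all terms $g_1:A_1,\dots,g_k:A_k$, open or closed.
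\end{definition}

\begin{lemma}[Substitutivity]\label{lem:subst}
\quad
\begin{enumerate}
\item If $t\approx_nt'$, then $t=_nt'$.
\item If $t_i\approx_nt_i'$ for all $i$, then $s[\vec t/\vec z]\approx_ns[\vec t\,'/\vec z]$ for every term $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
By a logical relation; the details are in the appendix.
\end{proof}

Call a term $\lb\vec z.\,y\,g_1\cdots g_m$ \emph{projective} if $y$ is one of the $\vec z$, and \emph{guarded} otherwise. Let $x:A_1\to\cdots\to A_k\to p$ be a variable and $e:p$ a term. A \emph{detour of $e$ through $x$} is a term $x\,t_1\cdots t_k$ in which $t_i=\lb\vec w.\,e$, with $\vec w$ not free in $e$, for every $i$ such that $A_i$ has target $p$. The other $t_i$ are arbitrary.

\begin{lemma}[Guarded and projective terms]\label{lem:dichotomy}
\quad
\begin{enumerate}
\item Let $g$ be guarded and of arity $k$. If $t_i\approx_nt_i'$ for $i=1,\dots,k$, then $g\,\vec t=_{n+1}g\,\vec t\,'$.
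\item If $e'$ is a detour of $e$ through $x$, and $\rho$ is a substitution with $x\rho$ projective, then $e'\rho=e\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $g=\lb\vec z.\,y\,g_1\cdots g_m$. Both terms have head $y$. Their arguments $g_l[\vec t/\vec z]$ and $g_l[\vec t\,'/\vec z]$ are related by $=_n$, by Lemma~\ref{lem:subst}.

2. Let $x\rho=\lb\vec z.\,z_i\,g_1\cdots g_m$. Then $A_i$ has target $p$. So $e'\rho$ is $\lb\vec w.\,e\rho$, with $\vec w$ not free in $e\rho$, applied to $m$ arguments. This equals $e\rho$.
\end{proof}

The next lemma is named after the stretching lemma of Ben-Yelles~\cite[Chapter~8]{Hindley}, whose role it plays.

\begin{lemma}[Stretching]\label{lem:stretch}
Suppose that the variable $x$ is the head of at least $n\geq1$ nodes above the position $\pi$ of $t$. Let $e,e'$ be terms of the type of the body at $\pi$, and let $\delta\geq0$. Assume that, for every substitution $\rho$,
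$$e\rho=e'\rho\ \mbox{ if $x\rho$ is projective,}\qquad e\rho=_\delta e'\rho\ \mbox{ if $x\rho$ is guarded.}$$
Then $t[e]_\pi\approx_{n+\delta}t[e']_\pi$.
\end{lemma}
\begin{proof}
Let $b_0,\dots,b_m=e$ be the bodies of $t[e]_\pi$ on the path from the root to $\pi$, and let $b_0',\dots,b_m'=e'$ be those of $t[e']_\pi$. For $i<m$ we have
$$b_i=y_i\cdots(\lb\vec z.\,b_{i+1})\cdots\qquad\mbox{and}\qquad b_i'=y_i\cdots(\lb\vec z.\,b_{i+1}')\cdots\enspace,$$
with the same head and the same remaining arguments. We shall use the identity
\begin{equation}\label{eq:apply}
\big((\lb\vec z.\,b)\rho\big)\,\vec g=b\rho'\enspace,\quad\mbox{where $\rho'$ sends $\vec z$ to $\vec g$ and agrees with $\rho$ elsewhere.}
\end{equation}
Let $i_0$ be least with $y_{i_0}=x$, and let $c_i$ be the number of occurrences of $x$ among $y_i,\dots,y_{m-1}$. We claim that, for $i_0\leq i\leq m$ and every $\rho$,
$$b_i\rho=b_i'\rho\ \mbox{ if $x\rho$ is projective,}\qquad b_i\rho=_{c_i+\delta}b_i'\rho\ \mbox{ if $x\rho$ is guarded.}$$

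For $i=m$ this is the assumption. Let $i_0\leq i<m$, and assume the claim for $i+1$. The variable $x$ already occurs at step $i_0$, so it is not among the $\vec z$ bound in front of $b_{i+1}$. Thus $x\rho'=x\rho$ in~(\ref{eq:apply}). If $x\rho$ is projective, then $(\lb\vec z.\,b_{i+1})\rho$ and $(\lb\vec z.\,b'_{i+1})\rho$ agree on fresh variables, so they are equal, and so are $b_i\rho$ and $b_i'\rho$. If $x\rho$ is guarded, then
$$(\lb\vec z.\,b_{i+1})\rho\;\approx_{c_{i+1}+\delta}\;(\lb\vec z.\,b'_{i+1})\rho\enspace.$$
When $y_i=x$ we have $c_i=c_{i+1}+1$ and apply Lemma~\ref{lem:dichotomy}.1. Otherwise $c_i=c_{i+1}$ and we apply Lemma~\ref{lem:subst}. This proves the claim.

Since $c_{i_0}\geq n$, in both cases $b_{i_0}\rho=_{n+\delta}b'_{i_0}\rho$. This now holds for \emph{all} $\rho$. By~(\ref{eq:apply}) and Lemma~\ref{lem:subst}, the same statement passes from $i+1$ to $i$ for each $i<i_0$, even across the binder of $x$. For $i=0$ it gives the lemma.
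\end{proof}

For $\delta=0$ the condition on guarded values is empty. Combining the last three lemmas, we obtain the form used in the rest of this section.

\begin{corollary}[Detours are invisible]\label{cor:detour}
Let $x$ be the head of at least $h$ nodes above the position $\pi$ of a candidate $\theta$. Let $e'$ arise from $e$ by taking a detour through $x$ any finite number of times in succession. Then $s_j(\theta[e]_\pi)=_hs_j(\theta[e']_\pi)$ for all $j$. In particular, $\theta[e]_\pi$ is a solution iff $\theta[e']_\pi$ is.
\end{corollary}

\subsection{Search with a loop check}

\begin{definition}[Bounded search]\label{def:bounded}
A hole $H$ of a state is \emph{looping} if some variable available at $H$ is the head of at least $h$ nodes above $H$. Such a variable is a \emph{witness} for $H$.

The tree $\Bt(P)$ is built like a search tree, always selecting the first needed hole, in some fixed effective order, that is not looping. An open state whose needed holes are all looping gets no children and is called a \emph{looping leaf}.
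\end{definition}

In Example~\ref{ex:unique} we have $h=2$. There $\Bt(P)$ contains the solution and one looping leaf, namely $\lb xw.\,x(\lb gz.\,g(g(H\,x\,w\,g\,z)))$.

Call a state or a ground candidate \emph{$N$-bounded} if no variable is the head of more than $N$ nodes of one branch. Let $C_1,\dots,C_l$ be the types of the constants, and consider the types $C_1\to\cdots\to C_l\to A$, with $A$ the type of an unknown. Their largest order $o$ is the \emph{order of $P$}. Let $\alpha$ be the largest arity of these types and their subformulas, and put
$$\ell=\Big\lfloor\frac{o-1}2\Big\rfloor\enspace,\qquad D(N)=1+\sum_{i=1}^{\ell}(\alpha N)^i\enspace.$$

\begin{lemma}[Height bound]\label{lem:height}
The components of an $N$-bounded state or ground candidate have height at most $D(N)$. In particular, there are finitely many such states and ground candidates, and they can be listed.
\end{lemma}
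\begin{proof}
Give level $1$ to the constants and to the variables bound at the root. Give level $i+1$ to the variables bound at a child of a node whose head has level $i$. A variable of level $i$ has order at most $o+1-2i$. The head of a node with children has order at least $2$, hence level at most $\ell$.

Fix a branch, and let $N_i$ count those of its nodes that have children and a head of level $i$. There are at most $\alpha$ variables of level $1$, and at most $\alpha N_i$ variables of level $i+1$ are bound on the branch. So $N_1\leq\alpha N$ and $N_{i+1}\leq\alpha N\cdot N_i$. The branch has $1+N_1+\cdots+N_\ell\leq D(N)$ nodes. Finally, each node admits only finitely many heads.
\end{proof}

Refining a hole that is not looping takes $h$-bounded states to $h$-bounded states, and adds a proper node. Hence there are only finitely many runs that refine no looping hole. In particular, \emph{$\Bt(P)$ is finite and can be computed from $P$.}

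The next lemma explains the word ``looping''.

\begin{lemma}[Looping holes reproduce]\label{lem:loop}
Let $\tau$ be an open state, $H$ a needed looping hole with witness $x$, and $\tau'=\tau\langle H,x\rangle$. Then $\tau'$ is open and has the same front as $\tau$. The elements of the front that carried $H$ now carry looping holes, and the others carry the same holes as before.
\end{lemma}
\begin{proof}
Let the hole be $H\vec y$, of type $p$. Let $\rho$ send each new hole $H_i$ with target $p$ to $\lb\vec y\,\vec z_i.\,H\vec y$ and leave all other metavariables fixed. Then $\tau'\rho$ is $\tau$ with $H\vec y$ replaced by a detour of $H\vec y$ through $x$. By Corollary~\ref{cor:detour},
$$s_j\tau'\rho=_hs_j\tau\qquad\mbox{for all $j$.}$$

The state $\tau'$ arises from $\tau$ by a substitution for $H$ alone. By Lemma~\ref{lem:persistence}, $s_j\tau'$ and $s_j\tau$ have the same heads at all positions that are not at or below the front of $\tau$. They also have the same heads at the elements of that front that do not carry $H$.

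Now let $(j,\pi)$ be an element of the front that carries $H$. The length of $\pi$ is less than $h$, so $s_j\tau'\rho$ has head $H$ at $\pi$. But $H$ does not occur in $s_j\tau'$. By Lemma~\ref{lem:persistence}, the head of $s_j\tau'$ at $\pi$ must be a metavariable changed by $\rho$, that is, a new hole $H_i$ with target $p$. The variable $x$ is available at $H_i$ and is the head of at least $h+1$ nodes above it, so $H_i$ is looping.

Thus the front is unchanged and no failure has appeared.
\end{proof}

\subsection{Deciding termination}

We need one general fact about fair runs. It is the analogue of a known property of SLD-resolution~\cite{LassezMaher}.

\begin{lemma}[Fair runs]\label{lem:fair}
If $P$ has a fair infinite run, then every search tree for $P$ is infinite.
\end{lemma}
\begin{proof}
Let $\tau_0\leq\tau_1\leq\cdots$ be the run; all its states are open. Fix a search tree. Its root is $\tau_0$, so it suffices to show that a state $\sigma$ of the tree with $\sigma\leq\tau_i$ has a child $\sigma'$ with $\sigma'\leq\tau_{i'}$ for some $i'$.

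By Lemma~\ref{lem:persistence}, $\sigma$ is open. Let $H$ be its selected hole, at position $\pi$. In $\tau_i$ the node at $\pi$ is either proper or still the hole $H$. In the second case $H$ is needed in $\tau_i$, by Lemma~\ref{lem:persistence}, and so the run eventually refines it. In both cases some $\tau_{i'}$ with $i'\geq i$ has a proper node at $\pi$, say with head $x$. Then $\sigma\langle H,x\rangle\leq\tau_{i'}$ by~(\ref{eq:prefix}).
\end{proof}

\begin{theorem}[Decidability of termination]\label{thm:termination}
Let $P$ be a matching problem.
\begin{enumerate}
\item The following are equivalent: (a) $\Bt(P)$ has no looping leaf; (b) some search tree for $P$ is finite; (c) every fair search tree for $P$ is finite. Hence it is decidable whether Huet's procedure terminates on $P$ under fair selection.
\item It is decidable whether the leftmost search tree for $P$ is finite.
\item It is decidable whether all search trees for $P$ are finite.
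\end{enumerate}
\end{theorem}
\begin{proof}
1. If (a) holds, then $\Bt(P)$ is itself a finite search tree, which gives (b). Search trees branch finitely, so an infinite fair tree contains a fair infinite run. By Lemma~\ref{lem:fair}, (b) therefore implies (c).

Suppose now that $\Bt(P)$ has a looping leaf. Continue the run that leads to it by repeatedly taking a needed hole of shortest position and refining it by a witness. By Lemma~\ref{lem:loop}, each state so reached is open and has only looping needed holes, so this never stops. The resulting infinite run is fair. By Lemma~\ref{lem:fair} all search trees are infinite. Since fair trees exist, (c) fails.

2. Explore the leftmost tree, stopping wherever the selected hole is looping. This is a finite computation. If no such stop occurs, the tree is finite. Otherwise some state has a looping hole at the least element of its front. By Lemma~\ref{lem:loop} it has an open child with the same property, so the tree is infinite.

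3. Explore the finitely many runs that refine no looping hole. If none of them reaches an open state with a needed looping hole, there are no other runs, and all search trees are finite. Otherwise Lemma~\ref{lem:loop}, applied repeatedly, gives an infinite run.
\end{proof}

Finite failure is decidable as well. By the theorem and Lemma~\ref{lem:complete}, $P$ has a finite search tree without solutions iff $\Bt(P)$ contains neither a solution nor a looping leaf. In~\cite{EMP}, a run of the search that never fails counts as a solution even if it is infinite. If fair infinite runs are counted in this way, then the existence of a solution to a matching problem is decidable.

\subsection{Computing finite complete sets}

The loop check may discard solutions, as it does in Example~\ref{ex:numerals}. We show that it does so only when no finite set could be complete.

\begin{theorem}[Solving finitary problems]\label{thm:finitary}
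For a matching problem $P$, the following are equivalent:
\begin{enumerate}
\item[(a)] $P$ is finitary;
\item[(b)] no solution of $P$ is an instance of a looping leaf of $\Bt(P)$;
\item[(c)] the solutions among the leaves of $\Bt(P)$ form a complete set.
\end{enumerate}
The set in (c) is computable for every $P$, and no two of its members have a common instance. So it is a minimal complete set whenever $P$ is finitary.
\end{theorem}
\begin{proof}
Extend $\Bt(P)$ below its looping leaves to a search tree. Lemma~\ref{lem:complete}, applied to this tree, shows that (b) implies (c), and that distinct leaves have no common instance. As $\Bt(P)$ is finite, (c) implies (a).

For the remaining implication, let $\tau$ be a looping leaf and $\theta\geq\tau$ a solution. Choose a needed hole $H\vec y$ of $\tau$, at position $\pi$, with witness $x$. For a term $e$ of the type of this hole, let $e^{(0)}=e$, and let $e^{(m+1)}$ be the detour of $e^{(m)}$ through $x$ whose arbitrary arguments are fixed metavariables. Let $b$ be the body of $\theta$ at $\pi$, and put
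$$\theta_m=\theta[b^{(m)}]_\pi\enspace,\qquad\theta_m'=\theta[(H\vec y)^{(m)}]_\pi\enspace.$$
By induction on $m$ we have $b^{(m)}=_m(H\vec y)^{(m)}$. So $\theta_m$ and $\theta_m'$ have the same heads at all positions of length less than $m$.

The candidate $\theta_0=\theta$ is a solution. The candidate $\theta_0'$ is not: it arises from $\tau$ by a substitution that leaves $H$ fixed, so $H$ is still needed. By Corollary~\ref{cor:detour}, every $\theta_m$ is a solution and no $\theta_m'$ is.

Now let $\zeta$ be any solution with $\zeta\leq\theta_m$. By Lemma~\ref{lem:complete}, some state $\sigma\leq\zeta$ is a solution. If all proper nodes of $\sigma$ had positions of length less than $m$, then $\sigma\leq\theta_m'$ by~(\ref{eq:prefix}), and $\theta_m'$ would be a solution. So $\sigma$ has a proper node at a position of length at least $m$, and $\zeta$ has a component of height greater than $m$. A complete set contains such a $\zeta$ for every $m$. It is therefore infinite, and (a) fails.
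\end{proof}


\section{Counting ground solutions}\label{sec:counting}

We turn to ground solutions, which are the inhabitants in the context $\Sigma$ that satisfy the equations. They need a separate argument, since some types may be uninhabited and metavariables can no longer serve as the spare arguments of a detour.

\begin{theorem}[Counting theorem]\label{thm:counting}
Let $P$ be a matching problem of height $h$, and let $N=\max(h-1,1)$. Then $P$ has finitely many ground solutions iff all its ground solutions are $N$-bounded. In that case their components have height at most $D(N)$.

Hence there is an algorithm that halts on every $P$ with a finite set of ground solutions, and this set contains all of them whenever they are finitely many.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:height} there are finitely many $N$-bounded ground candidates, and the algorithm tests each of them by normalization. It remains to show that a ground solution $\theta$ that is not $N$-bounded yields infinitely many ground solutions.

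Let $x:A_1\to\cdots\to A_k\to p$ be the head of $N+1$ nodes on a branch of $\theta$. Let $b=x\,t_1\cdots t_k$ be the body at the first of them. Let $e$ be the body at the last, and $\pi$ its position. The free variables of $b$ are constants or in scope at $\pi$. After renaming bound variables apart, put
$$e'=x\,t_1'\cdots t_k'\enspace,\qquad
t_i'=\begin{cases}\lb\vec w.\,e&\mbox{if $A_i$ has target $p$ ($\vec w$ fresh),}\\ t_i&\mbox{otherwise.}\end{cases}$$
This is a detour of $e$ through $x$, so $e\rho=e'\rho$ when $x\rho$ is projective. Both $e$ and $e'$ have head $x$, so $e\rho=_1e'\rho$ when $x\rho$ is guarded. By Lemma~\ref{lem:stretch} with $n=N$ and $\delta=1$, the components of $\theta$ and $\theta[e']_\pi$ are related by $\approx_{N+1}$. Since $N+1\geq h$, Lemma~\ref{lem:subst} shows that $\theta[e']_\pi$ is a ground solution.

It has more nodes than $\theta$: either $e'$ contains $e$ properly, or $e'$ is a copy of $b$, which is larger than $e$. It is again not $N$-bounded, because its head at $\pi$ is still $x$. So the step can be repeated forever.
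\end{proof}

The proof uses only that the set of solutions is closed under $\approx_{N+1}$. Disequations $s\neq u$, with $u$ ground and of height at most $h$, have the same closure property. So the bound also holds for any finite set of ground terms defined from such equations and disequations by connectives and by quantifiers over ground terms.

\begin{corollary}[Finite-to-one maps]
Let $M:A\to B$ be a closed term such that $t\mapsto Mt$ is finite-to-one on closed terms, for instance injective. Then the image of this map is decidable, and the height of $t$ is bounded by a polynomial in the height of $Mt$ that depends only on $A$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:counting} to $MX\doteq u$, with $\Sigma=\emptyset$.
\end{proof}

The number $N$ cannot be lowered: the only solution of $X\doteq\lb fa.\,f^{h-1}a$ repeats a variable $h-1$ times. For fixed types, $D(N)$ is $O(h^\ell)$. The exponent $\ell=\lfloor(o-1)/2\rfloor$ cannot be lowered either, for problems of order at most $o$.

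\begin{proposition}[Optimality of the degree]\label{prop:optimal}
For each $\ell\geq1$ there is a type $A_\ell$ of order $2\ell+1$, over three atoms, with the following property. For every $m\geq1$, some problem with no constants, one unknown of type $A_\ell$ and height at most $\ell(m+2)$ has finitely many ground solutions, one of which has height greater than $m^\ell$.
\end{proposition}
\begin{proof}
The solution is a chain in which a variable occurs $m$ times, each occurrence binds a new variable that occurs $m$ times, and so on through $\ell$ levels. Each branch of the right-hand side counts the occurrences of at most one variable per level. The construction is given in the appendix.
\end{proof}

Finally we locate the difficulty of testing the finiteness hypotheses.

\begin{corollary}[Finiteness and solvability]\label{cor:equivalence}
Consider the matching problems over a given nonempty set of atoms.
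\begin{enumerate}
\item Deciding whether a problem is finitary is Turing equivalent to deciding whether a problem has a solution.
\item Deciding whether a problem has finitely many ground solutions, and computing their number in $\mathbb N\cup\{\infty\}$, are both Turing equivalent to deciding whether a problem has a ground solution.
\end{enumerate}
\end{corollary}
\begin{proof}
For a state $\tau$, let $P\tau$ be the problem whose unknowns are the holes of $\tau$ and whose equations are $s_j\tau\doteq u_j$. It has a (ground) solution iff some (ground) solution of $P$ is an instance of $\tau$.

By Theorem~\ref{thm:finitary}, $P$ is finitary iff $P\tau$ is unsolvable for each of the finitely many looping leaves $\tau$. By Theorem~\ref{thm:counting}, $P$ has infinitely many ground solutions iff one of them has a component of height greater than $D(N)$. This holds iff $P\tau$ has a ground solution for one of the finitely many states $\tau$ whose proper nodes form a single path of $D(N)+1$ nodes. If it does not hold, the algorithm of Theorem~\ref{thm:counting} gives the number of ground solutions.

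Conversely, add to $P$ a new unknown $Y$ with the equation of Example~\ref{ex:numerals}. Constants do not give $Y$ further solutions. The enlarged problem is finitary iff $P$ has no solution, and it has finitely many ground solutions iff $P$ has no ground solution.
\end{proof}


\section{Final Remarks}\label{sec:final}

The algorithm of Ben-Yelles rests on two lemmas: a deep inhabitant can be stretched, and a very deep one can be shrunk~\cite{Hindley}. For matching, decidability proofs such as~\cite{Dowek,Stirling09} pursue shrinking. At order three, an argument of the unknown that is projective is a plain projection, and Dowek can delete the surplus occurrences of a variable. At higher orders those occurrences bind variables that may be used further down, and Stirling's analysis of them, as ``embedded tiles'', is long. We have seen that stretching meets no such obstacle, and that it suffices for termination and for finite solution sets. Its semantic ingredients, logical relations~\cite{Statman} and the contractivity of guarded contexts on trees~\cite{ArnoldNivat}, are classical.

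We do not claim that $\Bt(P)$ contains a solution whenever $P$ has one. When it has looping leaves, the algorithm does not know whether its answer is complete, and Corollary~\ref{cor:equivalence} shows that knowing this amounts to deciding matching. In the other direction, that corollary turns any decision procedure for solvability into one for being finitary. It can be applied in this way to the theorem of~\cite{Stirling09} on one atom, on which none of our proofs depends.

\medskip
Other descriptions of solution sets are limited in order or in the number of bound variables. Comon and Jurski~\cite{ComonJurski} use tree automata up to order four, and Stirling~\cite{Stirling07} shows that the solutions written with a fixed finite set of variables form a regular set. Wolfram~\cite{Wolfram} proposed a terminating restriction of the search, with completeness left as a conjecture; the restriction given here is proved complete on exactly the finitary problems. Higher-order patterns~\cite{Miller} and deterministic patterns~\cite{YHT,NM} ensure by syntactic conditions that a solvable matching problem has a most general solution. Theorem~\ref{thm:finitary} finds that solution whatever the reason for its existence, though with no comparable efficiency.

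Two assumptions are used throughout. The first is the $\eta$-rule, which lets us insert detours at atomic type below any node; without it, matching is undecidable~\cite{Loader,Dudenhefner}, and our argument does not apply. The second is that the right-hand sides bound the depth of observation in advance, which is not so for unification. It would be interesting to know for which classes of unification problems a similar loop check decides termination, and what the exact complexity of the termination problem is at each order.


\newpage
\appendix
\section{Proofs}

\noindent
\textbf{Lemma \ref{lem:subst} (Substitutivity).}
\emph{1. If $t\approx_nt'$, then $t=_nt'$. 2. If $t_i\approx_nt_i'$ for all $i$, then $s[\vec t/\vec z]\approx_ns[\vec t\,'/\vec z]$ for every term $s$.}

\begin{proof}
1. Apply $t$ and $t'$ to fresh variables and abstract these again.

2. Define a logical relation $R$ on open terms. At atoms it is $=_n$. At $A\to B$, let $t\mathrel Rt'$ hold if $g\mathrel Rg'$ implies $t\,g\mathrel Rt'g'$. We prove two facts together, by induction on the type $A=A_1\to\cdots\to A_k\to p$:
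\begin{enumerate}
\item[(a)] at type $A$, $t\mathrel Rt'$ implies $t=_nt'$;
\item[(b)] $y\mathrel Ry$ for every variable $y:A$.
\end{enumerate}
For (a), take fresh variables $w_i:A_i$. By (b) at the $A_i$ we get $t\,\vec w=_nt'\,\vec w$, hence $t=_nt'$. For (b), let $g_i\mathrel Rg_i'$ for all $i$. By (a) at the $A_i$ we get $g_i=_ng_i'$. So $y\,\vec g=_{n+1}y\,\vec g\,'$, which implies $y\,\vec g=_ny\,\vec g\,'$.

By the fundamental lemma of logical relations, $s\rho\mathrel Rs\rho'$ whenever $y\rho\mathrel Ry\rho'$ for all free variables $y$ of $s$. Together with (b), this shows that $R$ is reflexive and that the statement of part~2 holds with $R$ in place of $\approx_n$.

It remains to see that the two relations coincide. If $t\mathrel Rt'$, then $t\approx_nt'$, because arguments are related to themselves. If $t\approx_nt'$ and $g_i\mathrel Rg_i'$ for all $i$, then $t\,\vec g=_nt'\,\vec g=_nt'\,\vec g\,'$, the second step by $t'\mathrel Rt'$. So $t\mathrel Rt'$.
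\end{proof}

\medskip
\noindent
\textbf{Proposition \ref{prop:optimal} (Optimality of the degree).}
\emph{For each $\ell\geq1$ there is a type $A_\ell$ of order $2\ell+1$, over three atoms, with the following property. For every $m\geq1$, some problem with no constants, one unknown of type $A_\ell$ and height at most $\ell(m+2)$ has finitely many ground solutions, one of which has height greater than $m^\ell$.}

\begin{proof}
\emph{The type.} Let $p,q,r$ be distinct atoms and put
$$B=q\to r\enspace,\quad V_1=p\to p\enspace,\quad V_{j+1}=B\to(V_j\to B\to p)\to p\enspace,\quad A_\ell=V_\ell\to B\to p\to p\enspace.$$
Then $V_j$ has order $2j$ and $A_\ell$ has order $2\ell+1$. Call the variables of type $B$ \emph{flags}. Inside a closed term of type $A_\ell$, every subterm of type $B$ is the $\eta$-expansion of a flag. So these closed terms are the $\lb y\,v_0\,z.\,b$ in which $b$ is a \emph{chain}:
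$$b\;::=\;z\;\mid\;y'\,b\;\mid\;y'\,v'\,(\lb y''v''.\,b)\enspace.$$
Here $y':V_1$ in the second form, while $y':V_{j+1}$ and $y'':V_j$ in the third, and $v',v''$ are flags.

\emph{The equation.} Take variables $a:p$, $c:r$, $d:p\to q$, $f:B$, $g_1:p\to p$, and $g_j:p\to r\to p$ for $2\leq j\leq\ell$. Let $\off=\lb w.\,c$, of type $B$. Define terms $S_j$ and $L_j$ of type $V_j$ by
$$\begin{array}{ll}
S_1=\lb z.\,z\enspace,\qquad&S_{j+1}=\lb vF.\;F\,S_j\,v\enspace,\\
L_1=g_1\enspace,&L_{j+1}=\lb vF.\;g_{j+1}\,(F\,S_j\,v)\,\big(v\,(d\,(F\,L_j\,\off))\big)\enspace.
\end{array}$$
For a term $e:p$ let $U_1[e]=g_1^m\,e$ and $U_{j+1}[e]=R_m$, where $Q_0=R_0=e$ and
$$Q_{i+1}=g_{j+1}\,Q_i\,c\enspace,\qquad R_{i+1}=g_{j+1}\,R_i\,\big(f\,(d\,(U_j[Q_i]))\big)\enspace.$$
The problem consists of the equation
$$X\,L_\ell\,f\,a\;\doteq\;U_\ell[a]\enspace,$$
with $a,c,d,f,g_1,\dots,g_\ell$ abstracted on both sides. If $U_j[\cdot]$ adds at most $\kappa$ to the height, then $R_i$ is higher than $e$ by at most $i+2+\kappa$, by induction on $i$. Hence $U_\ell[a]$ has height at most $1+m+(\ell-1)(m+2)\leq\ell(m+2)$.

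\emph{A high solution.} Let $W_1(y)[e]=y^m\,e$ and, with fresh bound variables,
$$W_{j+1}(y)[e]=y\,v_0\,\Big(\lb y_1v_1.\,W_j(y_1)\big[\,y\,v_1\,(\lb y_2v_2.\,W_j(y_2)[\;\cdots\;y\,v_{m-1}\,(\lb y_mv_m.\,W_j(y_m)[e])\cdots])\big]\Big)\enspace.$$
The term $t=\lb y\,v_0\,z.\,W_\ell(y)[z]$ has height greater than $m^\ell$.

Substitute $f$ for $v_0$. By induction on $j$ we have $W_j(S_j)[e]=e$ and $W_j(L_j)[e]=U_j[e]$. For the step of the second equation, consider the part of $W_{j+1}(L_{j+1})[e]$ that contains the last $i$ occurrences of $y$. By induction on $i$, it equals $Q_i$ when its incoming flag is $\off$, and $R_i$ when that flag is $f$. Thus $t$ is a solution.

\emph{Finiteness.} Call a substitution $\rho$ \emph{standard} if it sends $z$ to $a$, each flag to $f$ or $\off$, and each variable of type $V_j$ to $S_j$ or $L_j$. For a chain $b=y'\,v'\,(\lb y''v''.\,b')$ with $y':V_{j+1}$ we have
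\begin{equation}\label{eq:chain}
b\rho=\begin{cases}
b'\rho'&\mbox{if $y'\rho=S_{j+1}$,}\\
g_{j+1}\,(b'\rho')\,\big((v'\rho)\,(d\,(b'\rho''))\big)&\mbox{if $y'\rho=L_{j+1}$,}
\end{cases}
\end{equation}
where $\rho'$ extends $\rho$ by $y''\mapsto S_j$, $v''\mapsto v'\rho$, and $\rho''$ extends $\rho$ by $y''\mapsto L_j$, $v''\mapsto\off$. Both are standard. For $y':V_1$, the term $(y'\,b')\rho$ is $b'\rho$ or $g_1(b'\rho)$. It follows that, if $y\rho=L_j$, each occurrence of $y$ in a chain $b$ gives its own node with head $g_j$ on the leftmost branch of $b\rho$.

Now fix any ground solution. We claim the following for each of its bound variables $y:V_j$, with $b$ the chain that is the scope of $y$: there is a standard $\rho$ with $y\rho=L_j$ and $b\rho=U_j[e]$, where $e$ is built from $a$, $c$ and the $g_i$ with $i>j$.

For $j=\ell$ this is the equation. Assume it for a variable $y:V_{j+1}$. The leftmost branch of $U_{j+1}[e]$ has exactly $m$ nodes with head $g_{j+1}$, and the second argument of each has the form $f\,(d\,(U_j[Q_i]))$. Every occurrence of $y$ gives one of these nodes. Comparing with~(\ref{eq:chain}), the flag at that occurrence has value $f$, and $b'\rho''=U_j[Q_i]$. This is the claim for the variable $y''$ bound there. Every variable of type $V_j$ with $j<\ell$ is bound in this way, so the claim follows by downward induction on $j$.

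The leftmost branch of $U_j[e]$ has exactly $m$ nodes with head $g_j$. By the claim, every variable of a type $V_j$ therefore occurs at most $m$ times. The other variables occur at most once on each branch. So all ground solutions are $m$-bounded, and by Lemma~\ref{lem:height} there are finitely many.
\end{proof}

\end{document}
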